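# A Short Proof of the Non-asymptotic Excess Risk Bound for Classification with Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the excess risk bound of Shen, Jiao, Lin and Huang for binary classification with a convex surrogate loss and deep convolutional networks. We keep their constants and their budgets for width, depth and weights. The original proof imports its hardest step, the approximation theorem of Shen, Yang and Zhang. We prove the required approximation directly, by rounding the target to a walk with steps $\pm1$ and evaluating the walk with a single two-neuron identity. The piecewise linear interpolation theorems used in earlier constructions are not needed. The argument also verifies the weight constraint, which the original proof leaves unchecked, and applies to every distribution of the predictor.

## 1. Introduction

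Let $(X,Y)$ be a random pair with a predictor $X\in[0,1]^d$ and a label $Y\in\{1,-1\}$. A common way to learn a classifier from $n$ independent copies of $(X,Y)$ is to minimize the empirical mean of a convex loss $\phi(Yf(X))$ over a class of functions, and to predict with the sign of the minimizer. For calibrated losses, the excess $\phi$-risk controls the excess misclassification error (Zhang, 2004; Bartlett et al., 2006).

Shen, Jiao, Lin and Huang (2021), cited below as SJLH, study this method for convolutional neural networks (CNNs). Their main theorem is the "Non-asymptotic excess $\phi$-risk bound" of their Section 4.1. For networks of width of order $N$ and depth of order $M$, it bounds the excess risk by an explicit estimation error plus the modulus of continuity of the target at scale $(NM)^{-2/d}$. The estimation error comes from a layer-by-layer covering argument. The approximation error comes from Theorem 2.1 of Shen, Yang and Zhang (2020), where most of the work lies.

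### 1.1 Our contributions

We prove the theorem without quoting any result about neural networks.

(i) We replace the interpolation machinery of earlier proofs by a telescoping sum. One identity, (7) below, locates the input, reads a table, extracts bits and adds increments.

(ii) We obtain the covering number by comparing a CNN with another member of the same class whose parameters are nonnegative. The bound involves the true supremum of the class, as in the statement of SJLH, rather than the product of norms used in their proof.

(iii) We show that the approximating network obeys the prescribed weight bound. Absolute continuity of $X$ and differentiability of $\phi$ are not needed.

Section 2 fixes the setting. Section 3 states the estimation and approximation bounds, and Section 4 combines them. Section 5 gives two examples that determine how the hypotheses of SJLH must be read. Section 6 compares our argument with earlier ones, and Section 7 concludes. The proofs of the bounds are in the Appendix.

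## 2. Preliminaries

### 2.1 Convex surrogate loss functions

Let $\phi:\mathbb R\to[0,\infty)$ be convex, and extend it to $\pm\infty$ by taking limits. Write

$$R^\phi(f)=\mathbb E\,\phi(Yf(X)),\qquad R_n^\phi(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).$$

Let $f_0^\phi:[0,1]^d\to[-\infty,\infty]$ be a measurable minimizer of $R^\phi$. For $T>0$, let $\pi_T$ be the projection onto $[-T,T]$ and put

$$f_{0,T}^\phi=\pi_T\circ f_0^\phi,\qquad \Delta_\phi(T)=\inf_{|u|\le T}\phi(u)-\inf_{u}\phi(u).$$

The modulus of continuity of a bounded function $f$ on the cube is $\omega_f(r)=\sup\{|f(x)-f(x')|:\|x-x'\|_2\le r\}$. Subdividing a segment gives

$$\omega_f(cr)\le\lceil c\rceil\,\omega_f(r)\qquad(c,r\ge0).\tag{1}$$

### 2.2 Convolutional neural networks

Fix an architecture with $L$ layers and a scalar output. Layer $l$ has parameter $\theta_l=(V_l,b_l)$ and computes $u\mapsto\sigma_l(W_lu+b_l)$. In a fully connected layer, $W_l=V_l$ and we set $m_l=1$. In a convolutional layer, $V_l$ holds the filters, each of its entries occupies $m_l$ prescribed positions of $W_l$, and the remaining entries of $W_l$ are zero. Given radii $a_l>0$, define

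$$\mathcal F_{CNN}=\{f_\theta:\ \|\theta_l\|:=\|V_l\|_F+\|b_l\|_2\le a_l,\ l=1,\dots,L\}.\tag{2}$$

Let $\mathcal S$ be the number of parameters, and let $\hat f_n^\phi$ minimize $R_n^\phi$ over this class.

Call an activation *standard* if it is the ReLU $\sigma(u)=\max\{u,0\}$, max pooling, a positive multiple of the identity, or a composition of these. Such a map is positively homogeneous and satisfies, coordinatewise,

$$|u-u'|\le e\quad\Longrightarrow\quad|\sigma_l(u)-\sigma_l(u')|\le\sigma_l(e).\tag{3}$$

For standard activations we put $\mathcal B=\sup_{f\in\mathcal F_{CNN}}\|f\|_\infty$. SJLH also allow arbitrary activations that vanish at zero and are $\rho_l$-Lipschitz for the Euclidean norm. For those we take the value used in their proof, namely $\mathcal B=B_L$, where $B_0=\sqrt d$ and $B_l=\rho_l\sqrt{m_l}\,a_l(B_{l-1}+1)$. In both cases $B_\phi$ is a Lipschitz constant of $\phi$ on $[-\mathcal B,\mathcal B]$.

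For $M,N\in\mathbb N^+$, the budgets of SJLH are

$$L=12M+14,\quad \mathcal W=\max\{4d\lfloor N^{1/d}\rfloor+3d,\ 12N+8\},\quad B_a=\max\{M^2N^2,2^{M+1}\}.\tag{4}$$

Here $\lfloor\cdot\rfloor$ is the usual floor, as in their examples. Let $\mathcal F_{M,N}$ be the fully connected class (2) with this depth, with hidden ReLU layers of width $\mathcal W$, and with all radii equal to $B_a$.

SJLH leave the output activation free. We take $\sigma_L(u)=\lambda u$ with $\lambda=\max\{1,3T/B_a\}$. This is the identity whenever $T\le B_a/3$, and in particular for $T=1$.

## 3. Excess $\phi$-risk

### 3.1 Excess risk decomposition

Write $Z_f=R^\phi(f)-R_n^\phi(f)$.

**Lemma 1.** *If $T\le\mathcal B$, then for every $g\in\mathcal F_{CNN}$,*

$$R^\phi(\hat f_n^\phi)-R^\phi(f_0^\phi)\le\sup_{f\in\mathcal F_{CNN}}(Z_f-Z_g)+B_\phi\,\mathbb E|g(X)-f_{0,T}^\phi(X)|+\Delta_\phi(T).$$

### 3.2 Estimation error

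**Theorem 2 (Covering number).** *Any two members of $\mathcal F_{CNN}$ satisfy*

$$\|f_\theta-f_{\theta'}\|_\infty\le\mathcal B\sum_{l=1}^L\frac{\|\theta_l-\theta_l'\|}{a_l}.\tag{5}$$

*Hence, for every $\epsilon>0$, the class contains an $\epsilon\mathcal B$-net in the supremum norm with at most $(1+2L/\epsilon)^{\mathcal S}$ elements.*

**Theorem 3.** *Fix $g\in\mathcal F_{CNN}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F_{CNN}}(Z_f-Z_g)\le3B_\phi\mathcal B\sqrt{\frac{\mathcal S\log(9L)}n}+2B_\phi\mathcal B\sqrt{\frac{2\log(1/\delta)}n}.$$

### 3.3 Approximation error

**Theorem 4.** *For every measurable $f:[0,1]^d\to[-T,T]$, every distribution of $X$ and all $M,N\in\mathbb N^+$, there is $g\in\mathcal F_{M,N}$ with*

$$\mathbb E|g(X)-f(X)|\le18\sqrt d\;\omega_f(N^{-2/d}M^{-2/d}).$$

The idea is as follows. List the points of a grid in a suitable order. The rescaled values of $f$ then lie within $1$ of a walk with steps $\pm1$ and length $N^2M^2$. Record a checkpoint every $M$ steps, consisting of the time, the position, and one real number that encodes the later steps. The $N^2M$ checkpoints fit into $M$ layers of width $O(N)$. The network looks up the last checkpoint and replays the walk from there, one step per layer.

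## 4. Non-asymptotic error bounds

**Theorem 5 (Non-asymptotic excess $\phi$-risk bound).** *Let $M,N\in\mathbb N^+$ and $T>0$. Let $\mathcal F_{CNN}$ be $\mathcal F_{M,N}$, or any class (2) that contains it. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R^\phi(\hat f_n^\phi)-R^\phi(f_0^\phi)\le\mathrm{EstError}+\mathrm{AppError},\tag{6}$$

*where*

$$\mathrm{EstError}=16\sqrt2\,B_\phi\mathcal B\,\frac{\mathcal S^{1/2}L^{1/4}}{\sqrt n}+2B_\phi\mathcal B\,\frac{\sqrt{2\log(1/\delta)}}{\sqrt n},$$

$$\mathrm{AppError}=18\sqrt d\,B_\phi\,\omega_{f_{0,T}^\phi}(N^{-2/d}M^{-2/d})+\Delta_\phi(T).$$

Inequality (6) is the bound of SJLH. They write the budgets (4) as upper bounds, and their proof takes the class to contain the fully connected ReLU networks of that size. We have made this containment explicit, since the bound fails without it (Example 1). Their hypothesis $f_{0,T}^\phi(\mathbf 0)+\omega_{f_{0,T}^\phi}(\sqrt d)\le\mathcal B$ holds automatically, because the class contains the constant $\lambda B_a\ge3T$.

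## 5. Examples

These examples concern the reading of the statement and play no part in its proof. In both, $d=1$, $X$ is uniform and $\phi(u)=(1-u/T)^2$. Put $\mu(x)=\mathbb E(Y\mid X=x)$. Then $f_0^\phi=T\mu$ and $\Delta_\phi(T)=0$, and the excess risk of $f$ is $\int_0^1(f/T-\mu)^2$.

We will have $\mathcal B=2T$, so that $B_\phi=6/T$, and $\mu$ will be continuous with $\mu(0)=0$. The assumptions of SJLH on the loss, the distribution and the size of $\mathcal B$ are then satisfied.

### 5.1 Example 1: The size and scale of the class

Take any fully connected ReLU class (2) with identity output, and set $T=\mathcal B/2$. Its members are Lipschitz with constant $\prod_la_l$. This constant is at most $\mathcal B$, because $x\mapsto x\prod_la_l$ is a member. So every $f/T$ is $2$-Lipschitz.

For $\mu(x)=\sin2\pi x$, which is not $2$-Lipschitz, every member therefore has excess risk at least an absolute constant $c>0$. As $n\to\infty$, the right side of (6) tends to at most $216\pi(NM)^{-2}$, which is less than $c$ for large $NM$.

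Thus (6) does not hold for every class that merely stays below the budgets. Even when all three budgets are attained, the output scale must be allowed to grow for large $T$. This is the role of $\lambda$.

### 5.2 Example 2: The meaning of $\mathcal B$

The number $\mathcal B$ is determined by the class (2), as SJLH define it. It cannot be replaced by a separately imposed cap. To see this, let $T=1$ and suppose that (6) held with $\mathcal B=2$ for the class $\{f\in\mathcal F_{M,N}:\|f\|_\infty\le2\}$.

Let $\mu(x)=\pm\sin2\pi nx$, with independent fair signs on the $2n$ intervals between consecutive zeros. At least $n$ of these intervals contain no sample point. Each of them contributes at least $1/(4n)$ to the expected excess risk of any estimator, averaged over the signs. This average is therefore at least $1/4$.

But for $N=1$, $M=\lceil n^{3/5}\rceil$ and $\delta=1/n$, we have $\mathcal S,L=O(M)$, and the right side of (6) is $O(n^{-1/20})$. The excess risk never exceeds $9$, so its expectation would tend to zero uniformly in the signs, a contradiction.

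## 6. Related works

### 6.1 Approximation power of deep networks

The plan of locating a grid cell, storing increments and recovering them by bit extraction is due to Yarotsky (2018) and, for arbitrary width and depth, to Shen, Yang and Zhang (2020). Bit extraction goes back to Bartlett et al. (1998). We keep this plan and simplify its execution.

Shen, Yang and Zhang (2020) prove one proposition for step functions and another for point fitting. Both rest on a two-hidden-layer interpolation lemma (Shen, Yang and Zhang, 2019) and on a conversion of wide networks into deep ones. Yang (2025) uses instead the representation of piecewise linear functions with order $N^2M$ knots, which comes from Daubechies et al. (2022). The simplest recent treatment we know is that of Nagler (2026). He reproves that representation by a decomposition into slope jumps, and flattens the grid by inserting interpolating bridges between its rows.

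Our proof has no interpolation theorem and no wide-to-deep conversion. Both are replaced by the telescoping sum (8), and the flattening is the single formula (9). The papers of Yang and Nagler prove more in other directions, including uniform approximation and higher smoothness. Their theorems are stated up to constant factors, so they do not directly give (4) or the factor $18\sqrt d$.

Several smaller ideas are also borrowed:

- Switching a value on or off with ReLUs is folklore. Related two-level lookups occur in Yun et al. (2019) and Kohler and Langer (2021).
- Walks with steps $\pm1$ are used for univariate Lipschitz functions by DeVore et al. (2021). Formula (9) is the extension formula of McShane (1934) with a parity condition.
- Encoding bits in a Cantor set follows Siegelmann and Sontag (1995).
- Voigtlaender and Petersen (2019) shift a grid to suit a general measure, and Perekrestenko et al. (2018) trade depth for smaller weights.

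### 6.2 Error bounds in classification

SJLH follow Bartlett et al. (2017) in covering the outputs of successive layers. They then apply symmetrization, contraction and Dudley's integral. We cover the parameters, as Long and Sedghi (2020) do, and apply Dudley's chaining argument directly to the loss. Passing to the absolute values of the weights is familiar from path-norm bounds; see Gonon et al. (2024). The later paper of Shen, Jiao, Lin and Huang (2022) treats Sobolev targets with a different convolutional architecture.

## 7. Conclusion

The main bound of SJLH follows from three textbook inequalities, a comparison with nonnegative weights, and an explicit network built from one gate. We have not addressed their variant for data near a manifold. We also make no claim about the rates in their Section 5, which treat $\mathcal B$ as a constant, whereas $\mathcal B\ge B_a^L$ for $\mathcal F_{M,N}$.

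## Appendix

We quote only the following facts. See Wainwright (2019, Chapter 5) for the first and Boucheron et al. (2013, Chapters 2 and 6) for the others.

- **(F1) Volume bound.** A ball of radius $a$ in an $s$-dimensional normed space contains an $\epsilon a$-net with at most $(1+2/\epsilon)^s$ points.
- **(F2) Hoeffding's maximal inequality.** Suppose each of $m$ random variables is an average of $n$ independent centered terms, each term confined to an interval of length $2c$. Then their maximum has mean at most $c\sqrt{2\log(m)/n}$.
- **(F3) McDiarmid's inequality.** Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. Then, with probability at least $1-\delta$, it exceeds its mean by at most $c\sqrt{n\log(1/\delta)/2}$.

## A. Tables and walks

In this section $J=N^2M^2\ge36$. Call a real number *safe* if its distance from $\mathbb Z$ is at least $2/J$. Define the *gate*

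$$G(t,v)=\sigma(J^2t/2+v)-\sigma(J^2t/2).$$

If $|v|\le J^2|t|/2$, the two arguments of $\sigma$ lie on the same side of zero. Hence

$$G(t,v)=v\,\mathbf 1\{t>0\}\qquad\text{whenever }|t|\ge2/J\text{ and }|v|\le J.\tag{7}$$

We describe networks as *programs* acting on real registers. One *round* replaces the registers by new ones, each a signed sum of gates $G(t,v)$ and single neurons $\sigma(v)$. Here $t$ and $v$ are affine functions of the old registers. Their coefficients, including the constant term, must have absolute value at most $J$ for $t$ and at most $2J$ for $v$.

The *width* of a program is the largest number of neurons in a round. A gate costs two neurons, and keeping a nonnegative register costs one. Programs run side by side add their widths. In both lemmas, the input $t$ is an affine function of the registers with coefficients in $[0,J]$.

**Lemma 6 (Tables).** *Let $p,q\in\mathbb N^+$ satisfy $p^2Mq\le J$, and let $c_0,\dots,c_{p^2M-1}\in[0,J]$. A program with $M+1$ rounds and width at most $3p+1$ returns $t$ and $c_{\lfloor t/q\rfloor}$ for every safe $t\in[0,p^2Mq]$.*

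*Proof.* Cut the table into $p$ blocks of length $P=pM$. The wanted entry lies in block $\kappa=\lfloor t/(Pq)\rfloor$. The first round keeps $t$ and computes

$$u_r=G(t-rPq,1)=\mathbf 1\{r\le\kappa\},\qquad1\le r<p.$$

Every function of $\kappa$ is now affine in the registers, because

$$\psi(\kappa)=\psi(0)+\sum_{r=1}^{p-1}\{\psi(r)-\psi(r-1)\}u_r.$$

This applies to $\kappa$ itself, to $D_0(\kappa)=c_{\kappa P}$, and to $D_i(\kappa)=c_{\kappa P+i}-c_{\kappa P+i-1}$ for $1\le i<P$. Since $|D_i|\le J$, the coefficients of $D_i$ are at most $2J$ in absolute value. By (7), the following sum telescopes:

$$c_{\lfloor t/q\rfloor}=\sum_{i=0}^{P-1}G\big(t-(\kappa P+i)q,\ D_i(\kappa)\big).\tag{8}$$

Add its terms in order, $p$ in each of $M$ rounds. Keep $t$, the $u_r$ and the partial sum, which is a table entry and hence nonnegative. A round uses at most $2p+1+(p-1)+1$ neurons. ∎

**Lemma 7 (Walks).** *Let $(w_j)_{j\ge0}$ satisfy $|w_{j+1}-w_j|=1$ for all $j$, and $0\le w_j\le J$ for $j<J$. A program with $2M+1$ rounds and width at most $9N+3$ returns $w_{\lfloor t\rfloor}$ for every safe $t\in[0,J]$.*

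*Proof.* Write $w_{j+1}-w_j=2\beta_j-1$ with $\beta_j\in\{0,1\}$, and put $z_j=\sum_{i\ge0}3^{-i}\beta_{j+i}$. Then $z_j\in[0,1/2]$ if $\beta_j=0$, and $z_j\in[1,3/2]$ if $\beta_j=1$. Therefore

$$\beta_j=G(z_j-3/4,\,1),\qquad z_{j+1}=3z_j-3\beta_j.$$

Run three tables side by side, with $p=N$ and $q=M$, to obtain the registers

$$t,\qquad s=M\lfloor t/M\rfloor,\qquad y=w_s,\qquad z=z_s.$$

The next round keeps these and computes $\beta=G(z-3/4,1)$. Then, for $i=1,\dots,M-1$, keep $t$ and $s$ and make the simultaneous updates

$$y\leftarrow\sigma(y)+G(t-s-i,\,2\beta-1),\qquad z\leftarrow\sigma(3z-3\beta),\qquad\beta\leftarrow G(3z-3\beta-3/4,\,1).$$

Each such round uses eight neurons. By induction, after update $i$ we have $z=z_{s+i}$, $\beta=\beta_{s+i}$ and $y=w_{\min\{s+i,\lfloor t\rfloor\}}$. Since $\lfloor t\rfloor\le s+M-1$, the final value of $y$ is $w_{\lfloor t\rfloor}$. ∎

## B. Proof of Theorems

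### B.1 Proof of Lemma 1

We first claim that $\phi(\pi_Tu)\le\phi(u)+\Delta_\phi(T)$ for real $u$. This is clear unless $\phi(\pi_Tu)>\phi(u)$. In that case, since $\pi_Tu$ lies between $u$ and every point of $[-T,T]$, convexity forces $\pi_Tu$ to minimize $\phi$ on $[-T,T]$, and the claim follows. It extends to $u=\pm\infty$ by taking limits.

As $\pi_T$ is odd, the claim gives $R^\phi(f_{0,T}^\phi)-R^\phi(f_0^\phi)\le\Delta_\phi(T)$. The Lipschitz property gives $R^\phi(g)-R^\phi(f_{0,T}^\phi)\le B_\phi\mathbb E|g(X)-f_{0,T}^\phi(X)|$. Finally, $R_n^\phi(\hat f_n^\phi)\le R_n^\phi(g)$ gives $R^\phi(\hat f_n^\phi)-R^\phi(g)\le Z_{\hat f_n^\phi}-Z_g$. Add the three inequalities. ∎

### B.2 Proof of Theorem 2

By the triangle inequality, we may assume that $\theta$ and $\theta'$ differ only in layer $l$. Put $r=\|\theta_l-\theta_l'\|/a_l>0$.

Suppose the activations are standard. Taking absolute values entrywise, define

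$$\bar\theta_i=|\theta_i|\ \ (i<l),\qquad\bar\theta_l=|\theta_l-\theta_l'|/r,\qquad\bar\theta_i=(|V_i|,0)\ \ (i>l).$$

Then $f_{\bar\theta}\in\mathcal F_{CNN}$. Let $h_i,h_i',\bar h_i$ be the outputs of layer $i$ of the three networks at a point $x\in[0,1]^d$. Induction using (3) and homogeneity gives

$$|h_i|\le\bar h_i\quad(i<l),\qquad|h_i-h_i'|\le r\bar h_i\quad(i\ge l).$$

Thus $|f_\theta(x)-f_{\theta'}(x)|\le rf_{\bar\theta}(x)\le r\mathcal B$.

For general activations, $W_i$ has operator norm at most $\sqrt{m_i}\|V_i\|_F$. Hence $\|h_i\|_2\le B_i$ and $\|h_l-h_l'\|_2\le rB_l$. Each later layer multiplies this distance by at most $\rho_i\sqrt{m_i}\,a_i\le B_i/B_{i-1}$, which again gives $r\mathcal B$.

This proves (5). The net is obtained from the product of the $(\epsilon a_l/L)$-nets supplied by (F1). ∎

### B.3 Proof of Theorem 3

Let $\mathcal N_0=\{0\}$. For $k\ge1$, let $\mathcal N_k$ be a $4^{-k}\mathcal B$-net from Theorem 2, so that $|\mathcal N_k|\le(1+2L4^k)^{\mathcal S}\le(9L)^{k\mathcal S}$. Pair each $f\in\mathcal N_k$ with some $f'\in\mathcal N_{k-1}$ within distance $4^{1-k}\mathcal B$. Applying (F2) to the differences $Z_f-Z_{f'}$ gives

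$$\mathbb E\max_{\mathcal N_k}Z_f\le\mathbb E\max_{\mathcal N_{k-1}}Z_f+4^{1-k}B_\phi\mathcal B\sqrt{\frac{2k\,\mathcal S\log(9L)}n}.$$

We have $Z_0=0$ and $\sup_fZ_f\le\max_{\mathcal N_k}Z_f+2B_\phi\mathcal B4^{-k}$. Also $\sum_{k\ge1}4^{1-k}\sqrt{2k}\le16\sqrt2/9<3$. Since $\mathbb EZ_g=0$, it follows that

$$\mathbb E\sup_f(Z_f-Z_g)\le3B_\phi\mathcal B\sqrt{\mathcal S\log(9L)/n}.$$

Changing one observation changes this supremum by at most $4B_\phi\mathcal B/n$. Apply (F3). ∎

### B.4 Proof of Theorem 4

Write $\omega=\omega_f$, $J=N^2M^2$ and $H=J^{1/d}$. If $f$ is constant, take $g=f$. If $H\le34$, let $g$ be the constant equal to the value of $f$ at the center of the cube. By (1), its error is at most $\omega(17\sqrt d/H)\le18\sqrt d\,\omega(1/H)$.

In the remaining case $J\ge36$, since $J$ is a square, and $dH\le H^d=J$. Choose an integer $K\in[H/5,H/4]$, and set

$$\epsilon=\omega(\sqrt d/K),\qquad F=(f-\inf f)/\epsilon.$$

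By (1), $0<\epsilon\le6\sqrt d\,\omega(1/H)$ and $|F(x)-F(x')|\le\lceil K\|x-x'\|_\infty\rceil$. In particular, $0\le F\le K$.

*Step 1: the walk.* Give $k\in\{0,\dots,K\}^d$ the index $\iota(k)=\sum_ik_i(3K)^{i-1}<J$. Then

$$|\iota(k)-\iota(k')|\ge\|k-k'\|_\infty\ge|F(k/K)-F(k'/K)|.$$

For the first inequality, let $i$ be the last coordinate in which $k$ and $k'$ differ. If $i=1$, equality holds. Otherwise the left side is at least $(3K)^{i-1}-2K(3K)^{i-2}\ge K$.

Let $\gamma_k$ be the integer in $(F(k/K)-1,\,F(k/K)+1]$ with the same parity as $\iota(k)$. Define

$$w_j=\min_k\{\gamma_k+|j-\iota(k)|\},\qquad j\ge0.\tag{9}$$

Each term is nonnegative, is $1$-Lipschitz in $j$ and has the parity of $j$. So $w$ is a nonnegative walk with steps $\pm1$. The choice $k=(\min\{j,K\},0,\dots,0)$ shows that $w_j\le\max\{j,K\}+1\le J$ for $j<J$. At $j=\iota(k)$, every term is at least $F(k/K)-1$ and one term equals $\gamma_k$. Hence

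$$|w_{\iota(k)}-F(k/K)|\le1.\tag{10}$$

*Step 2: the shift.* For $U\in[0,1)$, put $t_i=Kx_i+U$ and $k_i=\lfloor t_i\rfloor\in\{0,\dots,K\}$. Then $\|x-k/K\|_\infty\le1/K$, so $|F(x)-F(k/K)|\le1$.

Call $x$ *good* if every $t_i$ is safe. When $U$ is uniform, each $t_i$ is unsafe with probability $4/J$. By Fubini's theorem, we can fix $U$ so that

$$\mathbb P(X\text{ is not good})\le4d/J\le1/K.$$

*Step 3: the program.* The initial registers are $x_1,\dots,x_d$. We describe the computation for good $x$. Let $p=\lfloor N^{1/d}\rfloor$. If $d\ge2$, then $K\le N^{2/d}M/4<p^2M$, so $t_i<K+1\le p^2M$.

In the first $M+1$ rounds, keep $t_1$ and compute $k_2,\dots,k_d$ side by side, using Lemma 6 with $q=1$ and $c_j=j$. The number

$$t=t_1+\sum_{i=2}^d(3K)^{i-1}k_i$$

is safe, and $\lfloor t\rfloor=\iota(k)$. Lemma 7 computes $y=w_{\iota(k)}$ in $2M+1$ further rounds. A last round computes $v=\sigma(y)-\sigma(y-\sup F)$, the projection of $y$ onto $[0,\sup F]$.

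For good $x$, (10) gives $|v-F(x)|\le2$. For every $x$, the projection ensures that $|v-F(x)|\le K$. Therefore $g=\inf f+\epsilon v$ satisfies

$$\mathbb E|g(X)-f(X)|\le3\epsilon\le18\sqrt d\,\omega(1/H).$$

*Step 4: the budgets.* It remains to show that $g\in\mathcal F_{M,N}$. The program has $L_0=3M+3$ rounds and width at most

$$W_0=\max\{d(3p+1),\,9N+3\}\le\mathcal W.$$

Also $W_0\le1.6J$, because $3p+1\le3\sqrt H+1\le H$ and $N\le J/6$.

Make each round a hidden layer. Every register is a signed sum of its own neurons, so substituting these sums into the next round does not enlarge any coefficient. All weights and biases are thus at most $J^3/2+2J$ in absolute value, and each layer has norm at most

$$(W_0+\sqrt{W_0})(J^3/2+2J)\le1.9J\cdot0.51J^3\le B_a^4.$$

Divide the weights of layer $l$ by $B_a^3$ and its biases by $B_a^{3l}$. Each layer now has norm at most $B_a$. By homogeneity, the output of layer $l$ is divided by $B_a^{3l}$.

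Append one neuron with weights $(1,-1)$, which outputs $B_a^{-3L_0}v\ge0$. Follow it by $3L_0$ one-neuron layers with weight $B_a$, which restore $v$. The output layer has weight $\epsilon/\lambda$ and bias $(\inf f)/\lambda$, so it returns $g$, and its norm is at most $3T/\lambda\le B_a$. The total depth is $4L_0+2=12M+14$. Padding with zero neurons gives $g\in\mathcal F_{M,N}$. ∎

### B.5 Proof of Theorem 5

Apply Theorem 4 to $f_{0,T}^\phi$, and use the resulting $g$ in Lemma 1 and Theorem 3. Since $\log(9L)\le\sqrt{9L}$, we have $3\sqrt{\log(9L)}\le3\sqrt3\,L^{1/4}\le16\sqrt2\,L^{1/4}$. This gives (6). ∎
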